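\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\lcal}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Optimal High-Probability Generalization of SGD with Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

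\begin{document}
\maketitle

\begin{abstract}
Lookahead with minibatch SGD is known to satisfy optimistic excess risk bounds for smooth convex losses. These bounds, like those for multi-pass SGD itself, hold only in expectation and measure the noise by the optimal risk. We show that, with probability at least $1-\delta$ over both the data and the minibatches, Lookahead attains the excess risk $O\big(\sigma\sqrt{\log(1/\delta)/n}+\log(1/\delta)/n\big)$, where $n$ is the sample size and $\sigma^2$ is the gradient variance at the population minimizer. Gradients need to be bounded at this one point only. The rate is minimax optimal, free of the dimension and of $\log n$ factors, and is reached with a linear speedup in the batch size. It also applies to multi-pass SGD and to full-batch gradient descent. For $\mu$-strongly convex losses we obtain the leading term $\sigma^2\log(1/\delta)/(\mu n)$, again with a linear speedup, which answers a question of Li and Lei. The main tool is an exchangeability argument that derives exponential tail bounds from a data-dependent form of stability.
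\end{abstract}

\section{Introduction}
Most learning models are trained by stochastic gradient methods that visit each example several times. The Lookahead optimizer~\citep{zhang2019} wraps such a method in an outer loop. It runs $k$ steps on a set of fast weights, moves a set of slow weights a fraction $\alpha$ of the way to the result, and restarts from there. When the inner method is minibatch stochastic gradient descent (SGD), the choice $\alpha=1$ gives back minibatch SGD.

Since examples are reused, a convergence rate on the training set does not by itself bound the test error. Zhou et al.~\citep{zhou2021} bounded the test error of Lookahead for Lipschitz losses. Li and Lei~\citep{li2025} removed the Lipschitz condition. For nonnegative, smooth and convex losses, their main theorem gives the expected excess risk $O(\sqrt{F(\bw^*)/n}+1/n)$, where $F(\bw^*)$ is the optimal population risk. This matches the bound for minibatch SGD in~\citep{lei2023}.

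Three issues remain. First, an expectation bound says little about a single run: Markov's inequality costs a factor $1/\delta$ at confidence $1-\delta$. Exponential tail bounds for general multi-pass methods come from uniform stability. Even in their recent sharp form~\citep{nguyen2026a,nguyen2026b}, they involve a Lipschitz constant and give the rate $n^{-1/2}$ for convex losses, however small the noise is. Fast high-probability rates were recently proved for SGD with a fresh example at each step~\citep{galli2026}, but that martingale argument controls only the training error once examples are reused. Second, $F(\bw^*)$ can greatly overstate the noise. It changes when a constant is added to the loss, while the algorithm and its excess risk do not. Third, the strongly convex bound in~\citep{li2025} contains a term that does not vanish as $n\to\infty$, and a linear speedup in this case was left open there.

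We resolve these issues. Our contributions are the following.
\begin{enumerate}
\item We show that a data-dependent stability condition, in which the influence of new examples is bounded by their own losses, implies exponential tail bounds for the population risk. We prove that Lookahead satisfies this condition.
\item For smooth convex losses we prove the excess risk bound $O(\sigma\sqrt{\log(1/\delta)/n}+\log(1/\delta)/n)$ with probability $1-\delta$, together with a matching lower bound. To our knowledge this is new even for multi-pass SGD and gradient descent, and even when $\sigma=0$. We also replace $F(\bw^*)$ by the gradient variance in the expectation bound, with no tail condition.
\item For strongly convex losses we prove a high-probability bound with leading term $\sigma^2\log(1/\delta)/(\mu n)$. For $L$-smooth losses and batch size $b$, it takes $\alpha^{-1}\max\{n/b,L/\mu\}$ steps up to a logarithmic factor.
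\end{enumerate}
Section~\ref{sec:work} discusses earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:stab} introduces the stability condition and the algorithm. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:work}
\textbf{Stability and Generalization Analysis}
Uniform stability~\citep{bousquet2002} was applied to SGD by Hardt et al.~\citep{hardt2016}. Its high-probability theory was developed in~\citep{feldman2019,bousquet2020}, and the last $\log n$ factor was removed by Nguyen-Cung and Nguyen~\citep{nguyen2026a,nguyen2026b}. It gives fast rates for Lipschitz losses under strong convexity and related curvature conditions~\citep{klochkov2021,zhu2024,nguyen2026b}. On-average and leave-one-out model stability avoid the Lipschitz condition and give optimistic bounds for multi-pass methods in expectation~\citep{lei2020,schliserman2022,nikolakakis2023,lei2023,lei2026}. Optimistic bounds with high probability are known for smooth losses of a scalar prediction, through Rademacher complexity and with extra logarithms~\citep{srebro2010}, and for one-pass SGD~\citep{galli2026}. Lower bounds for gradient methods on smooth convex losses were studied in~\citep{zhang2023}.

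\medskip\noindent\textbf{Lookahead Optimizer}
Lookahead was proposed in~\citep{zhang2019}. The effect of the outer step size on optimization has been analyzed for local SGD~\citep{khaled2025} and in high-dimensional models~\citep{agarwala2026}. Its generalization was studied in~\citep{zhou2021,li2025}, in both cases in expectation.

\section{Notations and Preliminaries}\label{sec:prelim}
Let $S=(z_1,\ldots,z_n)$ be an i.i.d.\ sample from a distribution $\mathcal D$ on $\zcal$, and let $f(\bw;z)$ be the loss of $\bw\in\mathbb R^d$ on $z$. The population and empirical risks are $F(\bw)=\E_z[f(\bw;z)]$ and $F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i)$. Here $\E_z$ and $\pr_z$ refer to a fresh $z\sim\mathcal D$, with everything else held fixed. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_q=(\E|X|^q)^{1/q}$ for a random variable $X$, and $[n]=\{1,\ldots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide numerical constants only. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$. The following assumption is in force throughout.

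\begin{assumption}\label{ass}
For every $z$, the function $f(\cdot;z)$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$. The risk $F$ is finite and has a minimizer $\bw^*$. The initial point $\bw_0$ is deterministic, and for some $D>0$ and $\sigma\ge0$,
\[
\|\bw_0-\bw^*\|\le D,\qquad \E_z\|\nabla f(\bw^*;z)\|^2\le\sigma^2 .
\]
\end{assumption}
For nonnegative losses one can take $\sigma^2=2LF(\bw^*)$, by the self-bounding property $\|\nabla f\|^2\le2Lf$~\citep{srebro2010}. Hence Assumption~\ref{ass} covers the setting of~\citep{li2025}. Define
\[
g(z)=\nabla f(\bw^*;z),\qquad h(\bw;z)=f(\bw;z)-f(\bw^*;z)-\langle g(z),\bw-\bw^*\rangle\ge0 .
\]
Since $\E_z[g(z)]=\nabla F(\bw^*)=0$, we have
\begin{equation}\label{eq:excess}
F(\bw)-F(\bw^*)=\E_z[h(\bw;z)] .
\end{equation}
This first-order correction is familiar from the analysis of one-pass SGD; see, e.g., \citep{galli2026}. We use it in place of the usual split into generalization and optimization errors. By Eq.~\eqref{eq:excess}, it suffices to compare the population and empirical means of the nonnegative function $h$ up to a constant factor.

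In the high-probability results, $\delta\in(0,1)$ is given and $p,G$ satisfy
\begin{equation}\label{eq:pG}
p=\lceil\log(12/\delta)\rceil,\qquad \pr_z\{\|g(z)\|>G\}\le\frac{\delta}{2n}.
\end{equation}
A finite $G$ always exists. One can take an almost sure bound on $\|\nabla f(\bw^*;z)\|$ if there is one, and $G=0$ if $\sigma=0$. For sub-exponential noise, $G$ grows like $\log(n/\delta)$.

\section{Algorithmic Stability}\label{sec:stab}
We measure stability by adding $p$ examples at once. Let $z_{n+1},\ldots,z_{n+p}$ be further i.i.d.\ examples, called ghost examples, and let $\tilde S=(z_1,\ldots,z_{n+p})$. Let $\gcal$ be a $\sigma$-field such that $S$ is $\gcal$-measurable and $(z_{n+1},\ldots,z_{n+p})$ is independent of $\gcal$. Let $\gcal'$ be generated by $\gcal$ and the ghost examples. In the next definition, one should think of $a(z)^2$ as the loss on $z$ after training on $S$, and of $\tilde a_i^2$ as the loss on $z_i$ after training on $\tilde S$.

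\begin{definition}[Self-Bounding Stability]\label{def:stab}
Let $p\ge1$ be an integer. Let the random function $a:\zcal\to[0,\infty)$ and the random variable $B\ge0$ be $\gcal$-measurable, and let $\phi:\zcal\to[0,\infty)$ be deterministic. Let $\tilde a=(\tilde a_1,\ldots,\tilde a_{n+p})$ be an exchangeable nonnegative random vector. We call $(a,\tilde a)$ \emph{$(p,B,\phi)$-stable} if $\Delta=\max_{i\le n+p}|\tilde a_i-a(z_i)|$ satisfies
\begin{equation}\label{eq:def}
\E[\Delta^2\mid\gcal']\le2^{-9}\Big(B+\frac1p\sum_{i=n+1}^{n+p}\big(a(z_i)^2+\phi(z_i)\big)\Big).
\end{equation}
\end{definition}

The following theorem bounds the population loss by the training loss, with failure probability $e^{-p}$. It is proved in Section~\ref{sec:pf-gen}.

\begin{theorem}[High-Probability Generalization by Stability]\label{thm:gen}
Let $(a,\tilde a)$ be $(p,B,\phi)$-stable, and suppose $\sup_za(z)\le A$ for a finite $\gcal$-measurable $A$. If a constant $\Lambda>0$ satisfies $\Lambda\ge\E[\tilde a_1^2]+\E_z[\phi(z)]$, then
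\[
\pr\Big\{\E_z[a(z)^2]>71\Lambda\ \text{ and }\ \frac1n\sum_{i=1}^na(z_i)^2+B+\frac{pA^2}{n}\le\Lambda\Big\}\le e^{-p}.
\]
\end{theorem}

\begin{remark}[Origin of the argument]
Ghost samples go back to Vapnik and Chervonenkis~\citep{vapnik1971}, and moments of the risk have been bounded through exchangeability for stable compression schemes~\citep{zhivotovskiy2017}. In our setting there is no compression set, and one ghost example with a large loss can erase the losses of all the others. We therefore take all $p$ ghost examples from the same dyadic level of the loss. We then combine the levels by H\"older's inequality with data-dependent weights, which avoids a union bound.
\end{remark}

\subsection{Lookahead Optimizer}
Fix integers $k,T,b\ge1$, an inner step size $\eta\in(0,1/L]$ and an outer step size $\alpha\in(0,1]$. There are $R=kT$ inner steps. We index them by $r=(\tau,t)$, where $0\le\tau<k$ and $1\le t\le T$, and order them by time. Let $i_{r,1},\ldots,i_{r,b}$ be uniform on $[n]$, with all indices independent of each other and of $S$. The fast weights $\bv$ and the slow weights $\bw$ are given by
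\begin{equation}\label{eq:alg}
\bv_{0,t}=\bw_{t-1},\qquad
\bv_{\tau+1,t}=\bv_{\tau,t}-\frac\eta b\sum_{j=1}^b\nabla f(\bv_{\tau,t};z_{i_{r,j}}),\qquad
\bw_t=(1-\alpha)\bw_{t-1}+\alpha\bv_{k,t}.
\end{equation}
We work in one of two regimes:
\[
\textbf{(C)}\quad\mu=0,\ \ \alpha T\ge1;\qquad\qquad
\textbf{(SC)}\quad\mu>0,\ \ \mu\eta k\le2,\ \ \alpha\mu\eta R\ge8 .
\]
To treat them together, put $\rho=1-\mu\eta/4$, $\beta=1-\alpha+\alpha\rho^k$ and
\begin{equation}\label{eq:weights}
\omega_{\tau,t}=\alpha\beta^{T-t}\rho^{k-1-\tau},\qquad
\Gamma=\eta\sum_r\omega_r,\qquad \pi_r=\frac{\eta\omega_r}{\Gamma},\qquad
\bar\bv_R=\sum_r\pi_r\bv_r .
\end{equation}
We call $\Gamma$ the effective horizon. In regime (C) we have $\Gamma=\alpha\eta R$, and $\bar\bv_R$ is the uniform average of the fast weights, which is the output studied in~\citep{li2025}. In regime (SC) we have $\Gamma\asymp1/\mu$, and $\bar\bv_R$ is a geometrically weighted average.

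\section{Generalization Analysis of Lookahead Algorithm}\label{sec:main}
We start with a stability bound common to both regimes. Couple the runs on $S$ and $\tilde S$ as follows. Let $\epsilon_{r,j}$ be Bernoulli with mean $p/(n+p)$ and let $i'_{r,j}$ be uniform on $\{n+1,\ldots,n+p\}$, all independent of each other, of the data and of the indices $i_{r,j}$. The run on $\tilde S$ uses the index $i_{r,j}$ if $\epsilon_{r,j}=0$, and $i'_{r,j}$ otherwise. Its indices are then i.i.d.\ uniform on $[n+p]$. Denote its fast weights by $\tilde\bv_r$. From now on, $\gcal$ is generated by $S$ and all the $i_{r,j}$. The proof of the next theorem is in Section~\ref{sec:pf-stab}.

\begin{theorem}[Stability Bound of Lookahead]\label{thm:stab}
Assume (C) or (SC), and let $p\ge1$ be any integer. Let $\bu=(\bu_r)$ be either $(\bv_r)$ or $(\tilde\bv_r)$, and put
\[
\gamma_r(\bu)=\frac1{bp}\sum_{j=1}^b\sum_{i=n+1}^{n+p}\|\nabla f(\bu_r;z_i)-\nabla f(\bu_r;z_{i_{r,j}})\|^2 .
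\]
Then
\[
\E\Big[\sum_r\pi_r\|\bv_r-\tilde\bv_r\|^2\,\Big|\,\gcal'\Big]\lesssim
\frac{p\Gamma}{n}\Big(\frac{p\Gamma}{n}+\frac\eta b\Big)\,\E\Big[\sum_r\pi_r\gamma_r(\bu)\,\Big|\,\gcal'\Big].
\]
\end{theorem}

\begin{remark}[Comparison with existing stability bounds]
The proof uses the expectation-variance decomposition of~\citep{lei2023,li2025}. Unlike the bounds there, Theorem~\ref{thm:stab} holds conditionally on the data and on the whole run on $S$. For $\bu=\bv$, the gradients are evaluated along a trajectory that is independent of the ghost examples. These two properties are what Definition~\ref{def:stab} requires.
\end{remark}

\subsection{Convex Case}
Our main theorem is proved in Section~\ref{sec:pf-risk}. Throughout, $c_0\in(0,1]$ is a numerical constant fixed in that proof.

\begin{theorem}[Excess Risk Bound of Lookahead: Convex Case]\label{thm:cvx}
Assume (C), so that $\Gamma=\alpha\eta R$.
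\begin{enumerate}
\item[(a)] Let $p,G$ satisfy Eq.~\eqref{eq:pG}, and let $N=\min\{n,Rb\}$. If $pL\Gamma\le c_0n$, then with probability at least $1-\delta$ over the sample and the minibatches,
\begin{equation}\label{eq:cvx-hp}
F(\bar\bv_R)-F(\bw^*)\lesssim\Big(1+\frac{pL\eta}{b}\Big)
\bigg(\frac{D^2}{\Gamma}+p\Big(\sigma^2+\frac{pG^2}{N}\Big)\Big(\frac\eta b+\frac\Gamma n\Big)\bigg).
\end{equation}
\item[(b)] For every value of $\Gamma$,
\begin{equation}\label{eq:cvx-exp}
\E[F(\bar\bv_R)]-F(\bw^*)\lesssim\Big(1+\frac{L\Gamma}{n}\Big)^2
\bigg(\frac{D^2}{\Gamma}+\sigma^2\Big(\frac\eta b+\frac\Gamma n\Big)\bigg).
\end{equation}
\end{enumerate}
\end{theorem}

Balancing the terms in Eq.~\eqref{eq:cvx-hp} gives an explicit rate.

\begin{corollary}\label{cor:cvx}
Let $\mu=0$, $b\le n$ and $\alpha\in(0,1]$, and let $p,G$ satisfy Eq.~\eqref{eq:pG}. Put $\bar\sigma^2=\sigma^2+pG^2/n$ and, with $D/0=\infty$,
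\[
\Gamma_*=\min\Big\{\frac{D}{\bar\sigma}\sqrt{\frac np},\ \frac{c_0n}{2pL}\Big\},\qquad
R_*=\max\Big\{\frac nb,\ L\Gamma_*\Big\}.
\]
Take $\eta=\Gamma_*/R_*$, any $k\le R_*$, and $T=\lceil R_*/(\alpha k)\rceil$. Then $R\le2R_*/\alpha$, and with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
F(\bar\bv_R)-F(\bw^*)\lesssim\sigma D\sqrt{\frac{\log(12/\delta)}{n}}+\frac{(LD^2+GD)\log(12/\delta)}{n}.
\end{equation}
\end{corollary}

\begin{remark}[Linear speedup]
The number of steps is $R\asymp n/(\alpha b)$ as long as $b\lesssim\max\{\bar\sigma\sqrt{np}/(LD),\,p\}$. Larger batches keep the rate~\eqref{eq:rate}, although the algorithm then makes many passes over the data.
\end{remark}

\begin{remark}[Comparison with existing excess risk bounds for Lookahead]
Theorem~3 and Corollary~4 of~\citep{li2025} give the rate $\sqrt{F(\bw^*)/n}+1/n$ in expectation, and hence $1/\delta$ times this rate at confidence $1-\delta$. In Eq.~\eqref{eq:rate} the two terms are multiplied only by $\sqrt{\log(12/\delta)}$ and $\log(12/\delta)$. Moreover, $LF(\bw^*)$ is replaced by $\sigma^2$. Part (b) makes this replacement with no condition on the tails: taking $\Gamma\asymp\min\{D\sqrt n/\sigma,n/L\}$ and $\eta\lesssim b\Gamma/n$ gives the expected excess risk $O(\sigma D/\sqrt n+LD^2/n)$. The gain can be arbitrarily large. In Huber regression with bounded features, for example, $\sigma$ and $G$ stay bounded as the label noise grows, while $F(\bw^*)$ does not.
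\end{remark}

\begin{remark}[Comparison with high-probability bounds for SGD]
For $\alpha=1$, Theorem~\ref{thm:cvx} is a statement about multi-pass minibatch SGD. As $b\to\infty$ with the other parameters fixed, the iterates converge in probability to the full-batch iterates, so Eq.~\eqref{eq:cvx-hp} holds for gradient descent with $1/b=0$ and $N=n$. For $M$-Lipschitz losses, the uniform stability bound of these methods is $M^2\Gamma/n$~\citep{hardt2016}. Adding the optimization error $D^2/\Gamma$ gives at least $MD/\sqrt n$, so inserting this bound into~\citep{feldman2019,bousquet2020,nguyen2026b} cannot give a fast rate. When $\sigma=0$, Eq.~\eqref{eq:rate} gives $LD^2\log(12/\delta)/n$. This is the rate proved in~\citep{galli2026} for SGD that never reuses an example.
\end{remark}

The next result, proved in Section~\ref{sec:pf-lower}, shows that the rate is optimal and that the horizon must be limited.

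\begin{proposition}[Lower Bounds]\label{prop:lower}
Let $L,D>0$ and $n\ge1$.
\begin{enumerate}
\item[(a)] Let $\delta\le1/8$, $\ell=\log(1/(4\delta))\le n/2$ and $0\le\sigma\le LD\sqrt{n/\ell}$. For every learning algorithm there is a problem satisfying Assumption~\ref{ass}, with $\|g(z)\|\le\sigma$ almost surely, on which the excess risk is $\gtrsim\sigma D\sqrt{\ell/n}+LD^2\ell/n$ with probability at least $\delta$.
\item[(b)] There is a problem with nonnegative losses satisfying Assumption~\ref{ass}, with $\mu=\sigma=F(\bw^*)=0$, such that for $\alpha=1$ and all fixed $b$ and $\eta\le1/L$,
\[
\liminf_{R\to\infty}\E[F(\bar\bv_R)]\ge\frac{LD^2}{32e}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
In the parameter range of part (a), Eq.~\eqref{eq:rate} is minimax optimal whenever $G\lesssim LD+\sigma\sqrt{n/p}$. Part (b) shows that early stopping is needed even without noise. In particular, the rate $O(1/n)$ for arbitrarily long training conjectured in~\citep{zhang2023} fails for SGD if the dimension is unrestricted. It also shows that the condition $\alpha T\ge1$ cannot be dropped from a bound that is uniform in $\alpha$. Indeed, for $T=1$ the output $\bar\bv_R$ does not depend on $\alpha$, and we can let $k\to\infty$ while keeping $\alpha\eta k=n/L$.
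\end{remark}

\subsection{Strongly Convex Case}
Under strong convexity the effective horizon is bounded, so the number of steps can be arbitrarily large. The next two results are proved in Section~\ref{sec:pf-risk}.

\begin{theorem}[Excess Risk Bound of Lookahead: Strongly Convex Case]\label{thm:sc}
Assume (SC). Let $p,G$ satisfy Eq.~\eqref{eq:pG}, and suppose $n\ge4pL/(c_0\mu)$. Put $N'=\min\{n,b/(\alpha\mu\eta)\}$ and
\[
\ecal_\mu=\mu D^2e^{-\alpha\mu\eta R/8}+p\Big(\sigma^2+\frac{pG^2}{N'}\Big)\Big(\frac\eta b+\frac1{\mu n}\Big).
\]
Then, with probability at least $1-\delta$,
\[
F(\bar\bv_R)-F(\bw^*)\lesssim\Big(1+\frac{pL\eta}b\Big)\ecal_\mu
\qquad\text{and}\qquad
F(\bw_T)-F(\bw^*)\lesssim\frac L\mu\,\ecal_\mu .
\]
\end{theorem}

\begin{corollary}\label{cor:sc}
Let $\mu,\varepsilon>0$, and let $p,G,n$ be as in Theorem~\ref{thm:sc}. Take $\eta=\min\{1/L,\,b/(\mu n)\}$, any $k\le2/(\mu\eta)$, and
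\[
R\ge\frac8\alpha\max\Big\{\frac nb,\frac L\mu\Big\}\log\Big(e+\frac{\mu D^2}\varepsilon\Big).
\]
Then, with probability at least $1-\delta$,
\[
F(\bar\bv_R)-F(\bw^*)\lesssim\varepsilon+\frac{\sigma^2\log(12/\delta)}{\mu n}+\frac{G^2\log^2(12/\delta)}{\mu n^2},
\]
and $\bw_T$ satisfies the same bound multiplied by $L/\mu$.
\end{corollary}

\begin{remark}[Comparison with existing strongly convex bounds]
Theorem~6 of~\citep{li2025} holds in expectation and contains the term $\E[\min_\bw F_S(\bw)]$, which in general does not tend to zero. Corollary~\ref{cor:sc} has no such term. It gives a linear speedup for all $b\le\mu n/L$, which answers the question in the conclusion of~\citep{li2025}. High-probability bounds with a variance-dependent leading term were obtained in~\citep{zhu2024,nguyen2026b}, under curvature conditions weaker than ours, for $M$-Lipschitz losses and uniformly stable gradients. With the standard gradient stability $LM/(\mu n)$, the second-order term in~\citep{nguyen2026b} is $(L/\mu)^2M^2p^2/(\mu n^2)$. Ours is $G^2p^2/(\mu n^2)$, and our probability also covers the randomness of the algorithm.
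\end{remark}

\section{Proof of Results in Sections~\ref{sec:stab} and~\ref{sec:main}}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:pf-gen}
\begin{proof}
For $l\in\mathbb Z$ define the $\gcal$-measurable objects
\[
\zcal_l=\{z:2^l\le a(z)<2^{l+1},\ \phi(z)\le a(z)^2\},\qquad P_l=\pr_z\{z\in\zcal_l\},\qquad
N_l=\big|\{i\le n:a(z_i)\ge2^{l-1}\}\big|,
\]
and let $\lcal=\{l:B\le4^l\le A^2\}$. If $z$ lies in no $\zcal_l$ with $l\in\lcal$, then $a(z)^2\le\phi(z)$ or $a(z)^2\le4B$. Hence
\begin{equation}\label{eq:levels}
\E_z[a(z)^2]\le\E_z[\phi(z)]+4B+4X,\qquad\text{where } X=\sum_{l\in\lcal}4^lP_l .
\end{equation}

We first study one level $l$. Suppose $l\in\lcal$ and all ghost examples lie in $\zcal_l$. This event is in $\gcal'$, and on it Eq.~\eqref{eq:def} gives $\E[\Delta^2\mid\gcal']\le2^{-9}\cdot9\cdot4^l\le4^l/32$. By Markov's inequality, $\Delta\le2^l/4$ then holds with conditional probability at least $1/2$. Thus the event
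\[
E_l=\{l\in\lcal\}\cap\{z_{n+1},\ldots,z_{n+p}\in\zcal_l\}\cap\{\Delta\le2^l/4\}
\]
satisfies
\begin{equation}\label{eq:El}
\pr(E_l\mid\gcal)\ge\tfrac12\,\ind[l\in\lcal]\,P_l^p .
\end{equation}
Let $J_l=\{i\le n+p:\tilde a_i\ge\frac34\,2^l\}$ and $I=\{n+1,\ldots,n+p\}$. On $E_l$ we have $I\subseteq J_l$, and every $i\in J_l$ has $a(z_i)\ge2^{l-1}$. So $p\le|J_l|\le N_l+p$ on $E_l$. By exchangeability, given $|J_l|=m$, the set $J_l$ is a uniformly random $m$-subset of $[n+p]$. It contains $I$ with probability $\binom mp/\binom{n+p}p\le(m/(n+p))^p$. Together with Eq.~\eqref{eq:El}, this gives
\begin{equation}\label{eq:one-level}
\E\Big[\frac{\ind[l\in\lcal]\,P_l^p}{(N_l+p)^{p-1}}\Big]
\le2\,\E\Big[\frac{\ind[E_l]}{(N_l+p)^{p-1}}\Big]
\le2\sum_{m=p}^{n+p}\frac{\pr\{I\subseteq J_l,\ |J_l|=m\}}{m^{p-1}}
\le\frac{2\,\E|J_l|}{(n+p)^p}.
\end{equation}

We now combine the levels. Put
\[
u_l=\frac{4^l(N_l+p)}{n+p},\qquad u=\sum_{l\in\lcal}u_l,\qquad Y=\sum_{l\in\lcal}\frac{(4^lP_l)^p}{u_l^{p-1}} .
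\]
H\"older's inequality gives $X^p\le u^{p-1}Y$. For $x\ge0$ we have $\sum_{l:2^l\le x}4^l\le\frac43x^2$. Since $\E|J_l|=(n+p)\pr\{2^l\le\frac43\tilde a_1\}$, Eq.~\eqref{eq:one-level} implies
\[
\E[Y]\le2\sum_{l\in\mathbb Z}4^l\,\pr\{2^l\le\tfrac43\tilde a_1\}\le\tfrac{128}{27}\,\E[\tilde a_1^2]\le5\Lambda .
\]
The same geometric sum gives
\[
u\le\frac{16}{3n}\sum_{i=1}^na(z_i)^2+\frac{4pA^2}{3n}.
\]
By Markov's inequality, $Y\le5e^p\Lambda$ with probability at least $1-e^{-p}$. Suppose this holds and $\frac1n\sum_{i\le n}a(z_i)^2+B+pA^2/n\le\Lambda$. Then $u\le6\Lambda$, so $X\le6e\Lambda$. Eq.~\eqref{eq:levels} now gives $\E_z[a(z)^2]\le(5+24e)\Lambda\le71\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{sec:pf-stab}
We need a standard contraction property and some estimates of the weights.

\begin{lemma}[\citep{hardt2016}]\label{lem:contract}
If $\psi$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and $0<\eta\le1/L$, then $\bw\mapsto\bw-\eta\nabla\psi(\bw)$ is $(1-\mu\eta/2)$-Lipschitz.
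\end{lemma}

\begin{lemma}\label{lem:weights}
Under (C) or (SC) we have $\rho,\beta\in[\frac12,1]$ and
\[
\tfrac\alpha2\beta^{T-t}\le\omega_{\tau,t}\le\alpha\beta^{T-t},\qquad
\eta k\le\Gamma,\qquad \alpha\eta k\sum_{j=0}^{T-1}\beta^{j/2}\le8\Gamma .
\]
Under (SC) we also have $\beta^T\le e^{-\alpha\mu\eta R/8}$ and $2/\mu\le\Gamma\le4/\mu$.
\end{lemma}
\begin{proof}
Under (C), $\rho=\beta=1$ and $\Gamma=\alpha T\eta k$, so the claims are immediate. Under (SC), let $x=\mu\eta k/4\le1/2$. Then $\beta\ge\rho^k\ge1-x\ge1/2$, which gives the bounds on $\omega_{\tau,t}$. Also $1-\beta\ge\alpha(1-e^{-x})\ge\alpha\mu\eta k/8$, so $\beta^T\le e^{-\alpha\mu\eta R/8}\le1/e$. Summing the two geometric series gives
\[
\Gamma=\alpha\eta\,\frac{1-\rho^k}{1-\rho}\cdot\frac{1-\beta^T}{1-\beta}=\frac4\mu(1-\beta^T)\in\Big[\frac2\mu,\frac4\mu\Big].
\]
Finally, $\eta k\le2/\mu\le\Gamma$ and $\alpha\eta k\sum_j\beta^{j/2}\le2\alpha\eta k/(1-\beta)\le16/\mu\le8\Gamma$.
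\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $d_{\tau,t}=\|\bv_{\tau,t}-\tilde\bv_{\tau,t}\|$ and
\[
e_r=\frac1b\sum_{j=1}^b\epsilon_{r,j}\|\nabla f(\bu_r;z_{i'_{r,j}})-\nabla f(\bu_r;z_{i_{r,j}})\| .
\]
At step $r$ the two runs apply two gradient maps. Both maps are $\rho$-Lipschitz by Lemma~\ref{lem:contract}, and their values at $\bu_r$ differ by at most $\eta e_r$. For either choice of $\bu$ it follows that $d_{\tau+1,t}\le\rho d_{\tau,t}+\eta e_{\tau,t}$. The slow update then gives
\[
d_{0,t+1}\le(1-\alpha)d_{0,t}+\alpha d_{k,t}\le\beta d_{0,t}+\alpha\eta\sum_{\tau=0}^{k-1}e_{\tau,t}.
\]
Since $d_{0,1}=0$, we obtain
\[
d_{\tau,t}\le\eta\sum_{\tau'=0}^{k-1}e_{\tau',t}+\alpha\eta\sum_{t'<t}\beta^{t-1-t'}\sum_{\tau'=0}^{k-1}e_{\tau',t'} .
\]
For $r=(\tau,t)$ and $r'=(\tau',t')$, Lemma~\ref{lem:weights} gives $\pi_r/\pi_{r'}\le2\beta^{t'-t}$ and $\beta^{-1}\le2$. Therefore
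\begin{equation}\label{eq:kernel}
\sqrt{\pi_r}\,d_r\le\eta\sum_{r'}K_{r,r'}\sqrt{\pi_{r'}}\,e_{r'},\qquad
K_{r,r'}=\begin{cases}3,&t'=t,\\3\alpha\beta^{(t-t')/2},&t'<t,\\0,&t'>t.\end{cases}
\end{equation}
By Lemma~\ref{lem:weights}, all row sums and column sums of $K$ are at most $27\Gamma/\eta$. Hence the operator norm of $K$ is at most $27\Gamma/\eta$. Since the entries lie in $[0,3]$, we also have $\sum_rK_{r,r'}^2\le81\Gamma/\eta$.

Let $\mathcal F_r$ be generated by $\gcal'$ and the variables $\epsilon_{r',j},i'_{r',j}$ with $r'<r$. Then $\bu_r$ is $\mathcal F_r$-measurable, and the $b$ summands of $e_r$ are independent given $\mathcal F_r$. As $\E[\epsilon_{r,j}]\le p/n$,
\[
\bar e_r:=\E[e_r\mid\mathcal F_r]\le\frac pn\sqrt{\gamma_r(\bu)},\qquad
\E[(e_r-\bar e_r)^2\mid\mathcal F_r]\le\frac{p}{nb}\gamma_r(\bu).
\]
Write $e_r=\bar e_r+(e_r-\bar e_r)$ in Eq.~\eqref{eq:kernel}. We bound the first part by the operator norm of $K$, and the second by the orthogonality of martingale differences. This gives
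\[
\E\Big[\sum_r\pi_rd_r^2\,\Big|\,\gcal'\Big]\le
2(27\Gamma)^2\sum_r\pi_r\E[\bar e_r^2\mid\gcal']+162\,\eta\Gamma\sum_r\pi_r\E[(e_r-\bar e_r)^2\mid\gcal'] .
\]
The last two displays prove the theorem.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:cvx} and~\ref{thm:sc}}\label{sec:pf-risk}
We first bound the training error, using two known facts.

\begin{lemma}\label{lem:h}
Let $\psi$ be $h(\cdot;z)$ or a finite average of such functions, and let $\bx=\bw-\bw^*$. Then
\[
\tfrac\mu2\|\bx\|^2\le\psi(\bw)\le\tfrac L2\|\bx\|^2,\qquad
\|\nabla\psi(\bw)\|^2\le2L\psi(\bw),\qquad
\langle\nabla\psi(\bw),\bx\rangle\ge\psi(\bw)+\tfrac1{2L}\|\nabla\psi(\bw)\|^2,
\]
and $\sqrt\psi$ is $\sqrt{L/2}$-Lipschitz.
\end{lemma}
\begin{proof}
Since $\psi(\bw^*)=0$ and $\nabla\psi(\bw^*)=0$, the displayed bounds follow from strong convexity and the standard inequalities for smooth convex functions~\citep[Theorem~2.1.5]{nesterov2004}. The gradient bound gives $\|\nabla\sqrt{\psi+\varepsilon}\|\le\sqrt{L/2}$ for all $\varepsilon>0$, and we let $\varepsilon\to0$.
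\end{proof}

\begin{lemma}[\citep{pinelis1994,burkholder1973}]\label{lem:mart}
Let $(M_m)$ be a finite martingale in a Euclidean space, with $M_0=0$ and bounded increments $X_m$. Put $M^*=\max_m\|M_m\|$, $X^*=\max_m\|X_m\|$ and $s^2=\sum_m\E_{m-1}\|X_m\|^2$, where $\E_{m-1}$ is the expectation given the past. For every integer $q\ge1$,
\[
\|M^*\|_q\lesssim\sqrt q\,\|s\|_q+\max\{q-2,0\}\,\|X^*\|_q .
\]
\end{lemma}
For $q\ge3$ this is~\citep[Theorem~4.1]{pinelis1994}. For $q=2$ it is Doob's inequality, and for $q=1$ it is the Burkholder--Gundy bound $\E[M^*]\lesssim\E[s]$.

Write $\bx_r=\bv_r-\bw^*$, and define the sample statistics
\[
\bar g=\frac1n\sum_{i=1}^ng(z_i),\qquad \bar y=\frac1n\sum_{i=1}^n\|g(z_i)\|^2,\qquad y_*=\max_{i\le n}\|g(z_i)\|^2 .
\]
We track the following averages along the trajectory:
\begin{align*}
H&=\sum_r\frac{\pi_r}n\sum_{i=1}^nh(\bv_r;z_i), &
Q&=\sum_r\frac{\pi_r}b\sum_{j=1}^bh(\bv_r;z_{i_{r,j}}),\\
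U&=\sum_r\pi_r\|\bx_r\|^2, &
W&=\sum_r\frac{\pi_r}b\sum_{j=1}^b\|g(z_{i_{r,j}})\|^2 .
\end{align*}

\begin{lemma}[Optimization Errors of Lookahead]\label{lem:opt}
Assume (C) or (SC). Fix $S$ and any integer $p\ge1$, and put
\[
\nu^2=\bar y+(p-1)\frac{\alpha\eta\,y_*}{\Gamma b},\qquad
\ecal_S=\frac{\beta^TD^2}\Gamma+\Gamma\|\bar g\|^2+\frac{p\eta\nu^2}b .
\]
Then, with moments taken over the minibatches only,
\[
\big\|\,\|\bw_T-\bw^*\|^2+U+\Gamma Q\,\big\|_p\lesssim\Gamma\ecal_S,\qquad
\|H\|_p\lesssim\Big(1+\frac{pL\eta}b\Big)\ecal_S,\qquad \|W\|_p\lesssim\nu^2 .
\]
\end{lemma}
\begin{proof}
Given $S$, there are finitely many possible runs, so all moments are finite.

\emph{Step 1: a pathwise bound.} Let $h_r$, $\nabla h_r$ and $g_r$ be the averages of $h(\bv_r;z)$, $\nabla h(\bv_r;z)$ and $g(z)$ over the minibatch at step $r=(\tau,t)$. Then $\bx_{\tau+1,t}=\bx_r-\eta(\nabla h_r+g_r)$. Put $\zeta_r=-2\eta\langle g_r,\bx_r\rangle+3\eta^2\|g_r\|^2$. Using $\|\nabla h_r+g_r\|^2\le\frac32\|\nabla h_r\|^2+3\|g_r\|^2$, Lemma~\ref{lem:h} and $\eta\le1/L$, we get
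\begin{align}
\|\bx_{\tau+1,t}\|^2&\le\|\bx_r\|^2-2\eta h_r+\frac\eta{2L}\|\nabla h_r\|^2+\zeta_r\notag\\
&\le\|\bx_r\|^2-\eta h_r+\zeta_r\le\rho\|\bx_r\|^2-\frac\eta2h_r+\zeta_r .\label{eq:step}
\end{align}
For $0\le\tau\le k$ define the potential
\[
\Psi_{\tau,t}=\beta^{T-t}\big((1-\alpha)\|\bx_{0,t}\|^2+\alpha\rho^{k-\tau}\|\bx_{\tau,t}\|^2\big),
\]
and let $\Psi^*$ be its maximum over $\tau$ and $t$. We have $\Psi_{0,t}=\beta^{T-t+1}\|\bw_{t-1}-\bw^*\|^2$. Convexity of $\|\cdot\|^2$ gives $\Psi_{0,t+1}\le\Psi_{k,t}$ for $t<T$, and $\|\bw_T-\bw^*\|^2\le\Psi_{k,T}$. Eq.~\eqref{eq:step} gives $\Psi_{\tau+1,t}\le\Psi_{\tau,t}+\omega_r(\zeta_r-\frac\eta2h_r)$.

For a deterministic vector $c\in[0,1]^R$, let $Z(c)$ be the largest partial sum of the sequence $(c_r\omega_r\zeta_r)$, the empty sum included. Telescoping shows that
\begin{equation}\label{eq:tele}
\max\{\Psi^*,\ \Gamma Q/2\}\le\beta^TD^2+Z(\mathbf 1).
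\end{equation}
Let $c'_{\tau,t}=(k-1-\tau)/k$. Under (SC) we have $U\le2Q/\mu\le\Gamma Q$. Under (C), Eq.~\eqref{eq:step} gives $\|\bx_{\tau,t}\|^2\le\Psi_{0,t}+\sum_{\tau'<\tau}\zeta_{\tau',t}$. Averaging over $(\tau,t)$, and using $\omega_r=\alpha$ and $\alpha T\ge1$, we get
\[
U\le\Psi^*+\frac1{\alpha T}\sum_rc'_r\omega_r\zeta_r\le\Psi^*+Z(c').
\]
In both regimes, Eq.~\eqref{eq:tele} and the definition of $\Psi$ therefore show that $V:=\Psi^*+U+\Gamma Q$ satisfies
\begin{equation}\label{eq:V}
V\lesssim\beta^TD^2+Z(\mathbf 1)+Z(c'),\qquad \omega_r\|\bx_r\|^2\le\Psi_r/\rho\le2V .
\end{equation}

\emph{Step 2: moments of $V$.} Let $\xi_{r,j}=g(z_{i_{r,j}})-\bar g$ and $\xi_r=\frac1b\sum_j\xi_{r,j}=g_r-\bar g$. The vectors $\xi_{r,j}$ are independent and centered, with $\E\|\xi_{r,j}\|^2\le\bar y$ and $\|\xi_{r,j}\|^2\le4y_*$. Fix $c$. Reveal the indices one at a time, and let $M$ be the martingale with increments $c_r\omega_r\langle\xi_{r,j},\bx_r\rangle/b$. Since $\eta\le\Gamma$ and $\sum_r\pi_r\|\bx_r\|\le\sqrt V$,
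\begin{equation}\label{eq:Z}
Z(c)\le2\eta M^*+2\Gamma\|\bar g\|\sqrt V+6\Gamma^2\|\bar g\|^2+6\eta^2\sum_r\omega_r\|\xi_r\|^2 .
\end{equation}
By Eq.~\eqref{eq:V}, $\sum_r\omega_r=\Gamma/\eta$ and $\omega_r\le\alpha$, the martingale $M$ has $s^2\le2V\Gamma\bar y/(\eta b)$ and $(X^*)^2\le8\alpha Vy_*/b^2$. Lemma~\ref{lem:mart} with $q=p$, together with $\|\sqrt V\|_p^2\le\|V\|_p$, gives
\[
\eta^2\|M^*\|_p^2\lesssim\Big(\frac{p\eta\Gamma\bar y}b+\frac{(p-1)^2\alpha\eta^2y_*}{b^2}\Big)\|V\|_p\le\Gamma\ecal_S\|V\|_p .
\]
Next, $\sum_r\omega_r\|\xi_r\|^2$ is the squared norm of a sum of independent centered vectors in $(\mathbb R^d)^R$. The summand indexed by $(r,j)$ equals $\sqrt{\omega_r}\,\xi_{r,j}/b$ in block $r$ and is zero elsewhere. Lemma~\ref{lem:mart} with $q=2p$ gives
\[
\eta^2\Big\|\sum_r\omega_r\|\xi_r\|^2\Big\|_p\lesssim\frac{p\eta\Gamma\bar y}b+\frac{(p-1)^2\alpha\eta^2y_*}{b^2}\le\Gamma\ecal_S .
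\]
Inserting these bounds into Eqs.~\eqref{eq:Z} and~\eqref{eq:V} yields $\|V\|_p\lesssim\Gamma\ecal_S+(\Gamma\ecal_S\|V\|_p)^{1/2}$. Hence $\|V\|_p\lesssim\Gamma\ecal_S$, which proves the first claim.

\emph{Step 3: moments of $H$ and $W$.} The difference $Q-H$ is the final value of the martingale obtained by centering the terms $\pi_rh(\bv_r;z_{i_{r,j}})/b$. By Lemma~\ref{lem:h} and Eq.~\eqref{eq:V}, we have $0\le\pi_rh(\bv_r;z)/b\le V':=L\eta V/(\Gamma b)$ for every $z$. Thus $X^*\le V'$ and $s^2\le V'H$. Lemma~\ref{lem:mart} and the Cauchy--Schwarz inequality give
\[
\|H\|_p\lesssim\|Q\|_p+\big(p\|V'\|_p\|H\|_p\big)^{1/2}+p\|V'\|_p .
\]
It follows that $\|H\|_p\lesssim\|Q\|_p+p\|V'\|_p\lesssim(1+pL\eta/b)\ecal_S$.

Finally, $W$ has mean $\bar y$ and is a sum of independent terms in $[0,y']$, where $y'=\alpha\eta y_*/(\Gamma b)$. For $p=1$ we have $\|W\|_1=\nu^2$. For $p\ge2$, Lemma~\ref{lem:mart} gives $\|W\|_p\lesssim\bar y+\sqrt{py'\bar y}+py'\lesssim\nu^2$.
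\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cvx} and~\ref{thm:sc}]
For now let $p\ge1$ be any integer, and put $\kappa=pL\Gamma/n$. Define
\[
a(z)=\Big(\sum_r\pi_rh(\bv_r;z)\Big)^{1/2},\qquad
\tilde a_i=\Big(\sum_r\pi_rh(\tilde\bv_r;z_i)\Big)^{1/2},\qquad
\Delta=\max_{i\le n+p}|\tilde a_i-a(z_i)| .
\]
The function $a$ is $\gcal$-measurable. The vector $\tilde a$ is exchangeable, because $\tilde S$ is i.i.d.\ and the run on $\tilde S$ uses independent uniform indices. By convexity, Eq.~\eqref{eq:excess} and Lemma~\ref{lem:h},
\begin{equation}\label{eq:a}
F(\bar\bv_R)-F(\bw^*)\le\E_z[a(z)^2],\qquad \frac1n\sum_{i=1}^na(z_i)^2=H,\qquad \sup_za(z)^2\le A^2:=\frac{LU}2 .
\end{equation}
Apply Lemma~\ref{lem:opt} to the sample $\tilde S$ with moment order one, and take the expectation over $\tilde S$. Since $L\eta/b\le1$, we get
\begin{equation}\label{eq:atilde}
\E[\tilde a_1^2]\lesssim\ecal_0:=\frac{\beta^TD^2}\Gamma+\sigma^2\Big(\frac\eta b+\frac\Gamma n\Big).
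\end{equation}
The triangle inequality and the Lipschitz property in Lemma~\ref{lem:h} give $\Delta^2\le\frac L2\sum_r\pi_r\|\bv_r-\tilde\bv_r\|^2$. So Theorem~\ref{thm:stab} implies, for both choices of $\bu$,
\begin{equation}\label{eq:Delta}
\E[\Delta^2\mid\gcal']\lesssim\frac{\kappa(1+\kappa)}L\,\E\Big[\sum_r\pi_r\gamma_r(\bu)\,\Big|\,\gcal'\Big].
\end{equation}
We will bound $\gamma_r$ by the following consequence of Lemma~\ref{lem:h}:
\begin{equation}\label{eq:grad}
\|\nabla f(\bw;z)\|^2\le4Lh(\bw;z)+2\|g(z)\|^2 .
\end{equation}

\emph{The bound in expectation.} Take $p=1$ and $\bu=\tilde\bv$. The index $i_{r,j}$ is independent of $(\tilde S,\tilde\bv_r)$, and the law of $(\tilde\bv_r,z_i)$ does not depend on $i\in[n+1]$. Hence $\E[\gamma_r(\tilde\bv)]\le4\E\|\nabla f(\tilde\bv_r;z_1)\|^2$. By Eqs.~\eqref{eq:atilde}--\eqref{eq:grad} and $\kappa\sigma^2/L=\Gamma\sigma^2/n\le\ecal_0$,
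\[
\E[\Delta^2]\lesssim\kappa(1+\kappa)\big(\ecal_0+\sigma^2/L\big)\le(1+\kappa)^2\ecal_0 .
\]
Since $\E\,\E_z[a(z)^2]=\E[a(z_{n+1})^2]\le2\E[\tilde a_{n+1}^2]+2\E[\Delta^2]$, Theorem~\ref{thm:cvx}(b) follows from Eqs.~\eqref{eq:a} and~\eqref{eq:atilde}.

\emph{Verification of stability.} From now on, $p$ and $G$ satisfy Eq.~\eqref{eq:pG}. Take $\bu=\bv$, so that $\gamma_r(\bu)$ is $\gcal'$-measurable. By Eqs.~\eqref{eq:Delta} and~\eqref{eq:grad}, there is a numerical constant $C_1\ge1$ such that, whenever $\kappa\le1$,
\[
\E[\Delta^2\mid\gcal']\le C_1\kappa\bigg(Q+\frac WL+\frac1p\sum_{i=n+1}^{n+p}\Big(a(z_i)^2+\frac{\|g(z_i)\|^2}L\Big)\bigg).
\]
Set $c_0=2^{-9}/C_1$. The condition $\kappa\le c_0$ is assumed in Theorem~\ref{thm:cvx}(a), and it follows from $\Gamma\le4/\mu$ in Theorem~\ref{thm:sc}. Under this condition, $(a,\tilde a)$ is $(p,B,\phi)$-stable with
\[
B=Q+\frac{p\Gamma}{c_0n}W,\qquad \phi(z)=\frac{p\Gamma}{c_0n}\|g(z)\|^2 .
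\]

\emph{The sample statistics.} Put
\[
N=\min\Big\{n,\frac{\Gamma b}{\alpha\eta}\Big\},\qquad \sigma_N^2=\sigma^2+\frac{pG^2}N,\qquad
\ecal=\frac{\beta^TD^2}\Gamma+p\sigma_N^2\Big(\frac\eta b+\frac\Gamma n\Big).
\]
Let $\hat g(z)=g(z)\ind[\|g(z)\|\le G]$. With probability at least $1-\delta/2$ we have $y_*\le G^2$, and then $g(z_i)=\hat g(z_i)$ for all $i\le n$. Since $\E_z[g(z)]=0$, the Cauchy--Schwarz inequality gives $\|\E_z[\hat g(z)]\|\le\sigma\sqrt{\delta/(2n)}$. We apply Lemma~\ref{lem:mart} with $q=p$ to the centered sums of $\hat g(z_i)$ and of $\|\hat g(z_i)\|^2$, and use Markov's inequality in the form $\pr\{|X|>e\|X\|_p\}\le e^{-p}$. With probability at least $1-2e^{-p}$, we obtain
\[
\Big\|\frac1n\sum_{i=1}^n\hat g(z_i)\Big\|\lesssim\sigma\sqrt{\frac pn}+\frac{pG}n,\qquad
\frac1n\sum_{i=1}^n\|\hat g(z_i)\|^2\lesssim\sigma^2+\sigma G\sqrt{\frac pn}+\frac{pG^2}n .
\]
Thus, with probability at least $1-\delta/2-2e^{-p}$, the sample satisfies $\|\bar g\|^2\lesssim p\sigma_N^2/n$ and $\nu^2\lesssim\sigma_N^2$, and hence $\ecal_S\lesssim\ecal$.

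\emph{The bound with high probability.} For each such sample, apply Markov's inequality to the three bounds of Lemma~\ref{lem:opt}. With total probability at least $1-\delta/2-5e^{-p}$,
\begin{equation}\label{eq:good}
\|\bw_T-\bw^*\|^2+U+\Gamma Q\lesssim\Gamma\ecal,\qquad H\lesssim\Big(1+\frac{pL\eta}b\Big)\ecal,\qquad W\lesssim\sigma_N^2 .
\end{equation}
On this event, $B\lesssim\ecal$ and $pA^2/n\lesssim\kappa\ecal\le\ecal$. By Eq.~\eqref{eq:atilde} we also have $\E[\tilde a_1^2]+\E_z[\phi(z)]\lesssim\ecal$. Let $\Lambda=C_2(1+pL\eta/b)\ecal$ for a large enough numerical constant $C_2$. Then $\Lambda$ is admissible in Theorem~\ref{thm:gen}, and $H+B+pA^2/n\le\Lambda$ on the event~\eqref{eq:good}. By Theorem~\ref{thm:gen} and Eq.~\eqref{eq:a}, with probability at least $1-\delta/2-6e^{-p}\ge1-\delta$,
\[
F(\bar\bv_R)-F(\bw^*)\le71\Lambda,\qquad
F(\bw_T)-F(\bw^*)\le\frac L2\|\bw_T-\bw^*\|^2\lesssim L\Gamma\ecal .
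\]
Under (C) we have $\beta=1$ and $N=\min\{n,Rb\}$, which gives Theorem~\ref{thm:cvx}(a). Under (SC), Lemma~\ref{lem:weights} gives $N\ge N'$, $\ecal\lesssim\ecal_\mu$ and $\Gamma\le4/\mu$, which gives Theorem~\ref{thm:sc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cvx}]
We have $\eta\le1/L$, $\alpha T\ge R_*/k\ge1$ and $R_*\le\alpha R\le2R_*$. Hence $\Gamma_*\le\Gamma\le2\Gamma_*$, $pL\Gamma\le c_0n$ and $N=n$. Also $\eta/b\le\Gamma_*/n$, so $pL\eta/b\le1$. Eq.~\eqref{eq:cvx-hp} now gives
\[
F(\bar\bv_R)-F(\bw^*)\lesssim\frac{D^2}{\Gamma_*}+\frac{p\bar\sigma^2\Gamma_*}n\lesssim\bar\sigma D\sqrt{\frac pn}+\frac{pLD^2}n .
\]
It remains to use $\bar\sigma\le\sigma+G\sqrt{p/n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Since $1/(\mu\eta)=\max\{n/b,L/\mu\}$, regime (SC) holds and $\mu D^2e^{-\alpha\mu\eta R/8}\le\varepsilon$. From $\eta/b\le1/(\mu n)$ we get $N'=n$ and $pL\eta/b\le1$. The claim follows from Theorem~\ref{thm:sc}.
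\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:pf-lower}
\begin{proof}
(a) We use the standard two-point method, with $d=1$ and $w_0=0$. It suffices to obtain each of the two terms on some problem.

Let $f(w;z)=\frac L2z^2(w-zD)^2$ for $z\in\{-1,0,1\}$, and let $\theta=\ell/(2n)\le1/4$. Under $\mathcal D_\pm$, let $z=\pm1$ with probability $\theta$ and $z=0$ otherwise. Then $w^*=\pm D$, $g=0$ almost surely, and the excess risk is $\frac{L\theta}2(w\mp D)^2$. Under both distributions the sample is identically zero with probability $(1-\theta)^n\ge e^{-2\theta n}=4\delta$. On this sample, one of the events $\{w\le0\}$ and $\{w\ge0\}$ for the output $w$ has probability at least $1/2$. So under one of the two distributions, the excess risk is at least $LD^2\ell/(4n)$ with probability at least $2\delta$.

Now let $\sigma>0$, $\varepsilon=\sqrt{\ell/(3n)}\le1/2$ and $\lambda=\sigma\varepsilon/(2D)\le L$. Let $f(w;z)=\frac\lambda2w^2-\frac\sigma2zw$, where $z\in\{-1,1\}$ has mean $\pm\varepsilon$ under $\mathcal D_\pm$. Then $w^*=\pm D$ and $|g(z)|\le\sigma$. The Kullback--Leibler divergence between the two laws of the sample is $n\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3n\varepsilon^2=\ell$. By the Bretagnolle--Huber inequality~\citep[Lemma~2.6]{tsybakov2009}, the output satisfies $\pr_+\{w\le0\}+\pr_-\{w>0\}\ge\frac12e^{-\ell}=2\delta$. So under one of the two distributions, the excess risk is at least $\lambda D^2/2=\sigma D\varepsilon/4$ with probability at least $\delta$.

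(b) We adapt the unobserved-coordinate construction of~\citep{shalev2010}. Let $m=2^n$, let $z=(z^{(1)},\ldots,z^{(m)})$ be uniform on $\{0,1\}^m$, and for $\bw=(u,x)\in\mathbb R\times\mathbb R^m$ put
\[
f(\bw;z)=\frac L4\sum_{j=1}^mz^{(j)}x_j^2+\frac L{4(m+1)}\Big(u-\sum_{j=1}^mx_j\Big)^2,\qquad \bw_0=(D,0).
\]
This loss is nonnegative, convex and $L$-smooth, and it vanishes at $\bw^*=0$. With probability $(1-1/m)^{m-1}\ge1/e$, exactly one coordinate $j$ is zero in all $n$ examples. Fix such a sample. The kernel of the quadratic form $F_S$ is spanned by $(1,\mathbf e_j)$, where $\mathbf e_j$ is the $j$-th unit vector, and every sampled gradient is orthogonal to this kernel. So the projection of $\bar\bv_R$ onto the kernel is always $\frac D2(1,\mathbf e_j)$.

Here $h=f$ and $g=0$, so Lemma~\ref{lem:opt} with $p=1$ gives $\E[F_S(\bar\bv_R)\mid S]\lesssim D^2/(\eta R)\to0$. Hence the component of $\bar\bv_R$ orthogonal to the kernel tends to zero in mean square. Since $F$ is quadratic,
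\[
\E[F(\bar\bv_R)\mid S]\to F\big(\tfrac D2(1,\mathbf e_j)\big)=\frac{LD^2}{32}.
\]
Averaging over the finitely many samples and using $F\ge0$ proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the optimistic rates of Lookahead hold with high probability and depend on the noise only through the gradients at the population minimizer. The convex rate is minimax optimal, and both the convex and the strongly convex rates come with a linear speedup in the batch size. Theorem~\ref{thm:gen} does not refer to a particular algorithm, so it may also be useful for other methods whose stability is controlled by their training losses.

The analysis has limitations. The numerical constants are not optimized, and the tuning uses the problem parameters and the confidence level. The high-probability bound requires $L\Gamma\log(1/\delta)\lesssim n$. This range contains the optimal horizon, and Proposition~\ref{prop:lower}(b) shows that some restriction is necessary, but we do not determine the tail of the risk beyond it. For the last slow iterate we give a risk bound only under strong convexity, and it loses a factor $L/\mu$. Sharp last-iterate bounds and nonconvex losses remain open.

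\end{document}
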